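\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\one{\mathbf{1}}

\begin{document}

\title{A Two-Thirds Law for the Feedback Control of a Finite Fleet of Repairable Systems with Degraded State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately repair actions can steer a fleet of $N$ repairable systems, each good, degraded or failed, to a prescribed distribution of states and elapsed repair times. The target is a steady state of the transport model with maximum repair time $L<\infty$ and continuous repair rates bounded away from zero. The error is the deviation of the empirical distribution from the target, measured on intervals. Identical systems maintained independently have an error of order at least $N^{-1/2}$. We prove that the least expected error over all nonanticipative policies, with instantaneous repair allowed, is asymptotic to $cN^{-2/3}$ in two problems: 1) reaching the target at a time $t_f\geq L$; and 2) holding it, in time average, after time $L$. In each case $c$ is an explicit function of the rates times the expected maximum of a reflected Brownian motion with parabolic drift. An explicit quota feedback attains the constant from every initial configuration, and we identify the limit law of its error in each state. The holding constant is also found for any finite number of degradation levels, after a longer transient. For a Lipschitz target and a stationary start, a small modulation of the repair rates achieves the optimal order up to a logarithm.
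\end{abstract}

\section{Introduction}
Repairable equipment is usually operated in fleets, and maintenance aims to keep prescribed proportions of a fleet in service and at each stage of repair. For a single system with a good state $0$, a degraded state $1$ and a failed state $2$, the model of Gupta and Agarwal \cite{GA} reads
\begin{equation}\label{system}
\left\{\begin{array}{l}
\displaystyle \dot p_0=-(\lambda_1+\lambda_2)p_0+\sum_{i=1}^2\int_0^L\mu_ip_i\,dx,\\[2mm]
\partial_tp_i+\partial_xp_i=-(\mu_i+\ell_i)p_i,\qquad i=1,2,\\[1mm]
\displaystyle p_1(0,t)=\lambda_1p_0(t),\qquad p_2(0,t)=\lambda_2p_0(t)+\lambda_2\int_0^Lp_1(x,t)\,dx .
\end{array}\right.
\end{equation}
Here
\begin{enumerate}[1)]
\item $\lambda_1>0$ is the degradation rate, $\lambda_2>0$ is the failure rate of a good or degraded system, and $\ell_1=\lambda_2$, $\ell_2=0$;
\item $x\in[0,L]$ is the elapsed repair time, which we call the \emph{age}, and $L<\infty$;
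\item the repair rates satisfy, for some $\mu_*>0$,
\begin{equation}\label{A}
\mu_i\in C[0,L),\qquad \mu_i\geq\mu_*,\qquad \int_0^L\mu_i(x)\,dx=\infty;
\end{equation}
\item the target $\vec p^{\,*}=(p_0^*,p_1^*,p_2^*)^T$ is the steady state of mass one. With $P_i=\int_0^Lp_i^*\,dx$,
\begin{equation}\label{target}
p_i^*(x)=a_ie^{-\ell_ix-\int_0^x\mu_i},\qquad a_1=\lambda_1(1-P_1-P_2),\qquad a_2=\lambda_2(1-P_2),
\end{equation}
and we set $p_i^*(x)=0$ for $x\geq L$.
\end{enumerate}

Adu and Hu \cite{AH1,AH2} posed the problem of steering such systems to a desired distribution in finite time by feedback repair actions; open-loop optimal control is treated in \cite{HL}. Their feedback is a function of $p_i$ and $\partial_xp_i$. An operator, however, observes finitely many systems and no density. We ask what feedback can achieve in that situation.

{\it Assumptions on the fleet.} (1) There are $N$ units. Each degrades and fails at the rates above, driven by independent clocks, and has its own repair facility. (2) A stay of a unit in state $i\in\{1,2\}$ is called a \emph{job} of type $i$. It ends by a \emph{repair}, which returns the unit to state $0$, or by a \emph{loss} at rate $\ell_i$: the degraded unit fails and begins a job of type $2$. (3) A \emph{policy} chooses the repair times using the past of the whole fleet and independent random numbers. It may use nonnegative rates or instantaneous repairs, even at age zero, and every job must end by age $L$. (4) Unless stated otherwise, the initial configuration is arbitrary.

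Let $Z_i(t)$ be the number of units in state $i$, and $Z_i(t;J)$ the number of jobs of type $i$ present at time $t$ whose entry time lies in $J$. Paths are right-continuous. The error, counted in units, is $\Delta=\Delta_1+\Delta_2$, where
\begin{equation}\label{Delta}
\Delta_i(t)=\sup_{\sigma<\tau\leq t}\Big|Z_i(t;(\sigma,\tau])-N\int_\sigma^\tau p_i^*(t-b)\,db\Big| .
\end{equation}
The error of the empirical distribution is $\Delta/N$. The good state is controlled too, since $|Z_0-Np_0^*|\leq\Delta$. If the units are independent and identically distributed, then $Z_2(t)$ is binomial and $\E\Delta(t)\geq c\sqrt N$.

We show that the optimal size of $\Delta$ is $N^{1/3}$ and find the constant. For a standard Brownian motion $B$, let
\begin{equation}\label{R}
R=\sup_{0\leq u\leq v}\Big(B(v)-B(u)-\frac{v^2-u^2}{2}\Big).
\end{equation}
Under \eqref{A}, for every $t_f\geq L$, we prove
\[
\inf_{\rm policies}\E\,\frac{\Delta(t_f)}{N}\sim
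\bigg[\Big(\frac{a_1}{\mu_1(0)+\lambda_1+\lambda_2}\Big)^{1/3}+\Big(\frac{a_2}{\mu_2(0)+\lambda_2}\Big)^{1/3}\bigg]\frac{\E R}{N^{2/3}} .
\]
For holding the target in time average after time $L$, the denominators become $\mu_1(0)$ and $\mu_2(0)$. The exponent comes from the boundary conditions in \eqref{system}. Repair can remove jobs but cannot create them, and at age zero the target asks for the entire inflow. Over the ages $[0,x]$ the spare supply is therefore of order $Nx^2$, while its fluctuation is of order $\sqrt{Nx}$. These balance at $x=N^{-1/3}$. The main work is to remove all other fluctuations causally, although degraded jobs keep being lost at random.

The closest earlier result known to us is that of Dwivedi, Feldheim, Gurel-Gurevich and Ramdas \cite{DFGR}, who showed that online thinning of a uniform sample gives polylogarithmic discrepancy. The idea that removal alone can beat the square-root law is theirs. In their setting there is spare supply everywhere, and accepted points neither age nor disappear. In mean field control, convergence rates of $N$-agent value functions are known: $N^{-1/2}$ for finite state spaces \cite{Ce} and $1/N$ in regions of strong regularity \cite{CJMS}. Munoz \cite{Mu} obtains optimal rates for diffusions and shows that $N^{-1/2}$ is not optimal in dimension one. These works do not treat the age-structured, removal-only problem. The cube-root scale and the parabolic drift are classical for queues passing through saturation \cite{Ne}; see also \cite{Al,Gr}. Here they arise as the value of an optimization over all policies.

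Section \ref{sec2} bounds the error of any policy from below by the shortage of a Poisson process and finds the asymptotic behavior of that shortage. Section \ref{sec3} constructs the feedback laws and proves their optimality, and Section \ref{sec4} concludes. Two proofs are deferred to the Appendix. Throughout, \eqref{A} holds, $T>0$ is a fixed horizon, and $N$ is large. Constants $c,C>0$ do not depend on $N$, the policy or the initial configuration.

\section{Supply of Jobs and Asymptotic Behavior of the Shortage}\label{sec2}
Jobs of the two types enter with intensities
\begin{equation}\label{rates}
r_1(s)=\lambda_1\big(N-Z_1(s-)-Z_2(s-)\big),\qquad r_2(s)=\lambda_2\big(N-Z_2(s-)\big).
\end{equation}
Fix a type $i$. By lack of memory, the law of the fleet under a given policy can be realized by the usual Poisson embedding (e.g., \cite{BM}). Take a unit-intensity Poisson process of points $(b,z)\in(0,\infty)^2$, with independent exponential marks $\zeta$ of rate $\ell_i$ (so $\zeta=\infty$ if $\ell_i=0$). A point creates a job of type $i$ at time $b$ exactly when $z\leq r_i(b)$. This job is lost at time $b+\zeta$ unless it is repaired first. The remaining transitions use independent clocks. The realization depends on $i$, which is harmless because we study the law of one $\Delta_i$ at a time.

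Fix $t\geq L$ and a bounded deterministic \emph{supply level} $\rho\colon[0,L]\to[0,\infty)$. Let $Y$ be the point process of the ages $x=t-b\in[0,L]$ of those points with $z\leq N\rho(x)$ and $\zeta>x$. Whatever the policy, $Y$ is Poisson with intensity $N\rho(x)e^{-\ell_ix}$. Define
\[
G(x)=N\int_0^xp_i^*(y)\,dy-Y([0,x]),\qquad H[x',x'']=\sup_{x'\leq u\leq v\leq x''}\big(G(v)-G(u)\big).
\]
We call $H$ the \emph{shortage}. It is nonnegative, and subadditive over adjacent intervals.

\begin{prop}\label{lower}
For every policy and $0<w\leq L$, we have $\Delta_i(t)\geq H[0,w]-X^+$, where $X^+\geq0$ and
\[
\E X^+=\int_0^w\E\big(r_i(t-x)-N\rho(x)\big)_+\,dx .
\]
\end{prop}
\begin{proof}
Let $X^+$ count the points with $t-w<b\leq t$ and $N\rho(t-b)<z\leq r_i(b)$. A job of age less than $w$ present at time $t$ either belongs to $Y$ or is counted by $X^+$. This gives the inequality. The mean follows from the compensation formula, since $r_i$ is predictable.
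\end{proof}

\begin{prop}\label{asym}
Let $\rho=\rho_N$ be uniformly bounded. Suppose that the spare supply $f_N(x)=\rho_N(x)e^{-\ell_ix}-p_i^*(x)$ satisfies, for some $c_0,\kappa>0$,
\begin{equation}\label{slack}
f_N(x)\geq c_0x\ \text{ on }[0,L],\qquad \frac{f_N(x)}{x}\to a_i\kappa\ \text{ as }(N,x)\to(\infty,0).
\end{equation}
Then $0<\E R<\infty$, and the following statements hold:
\begin{enumerate}[(1)]
\item $\E H[x,L]\leq Cx^{-1}\log(2+Nx^3)$ for $N^{-1/3}\leq x\leq L$;
\item for $w=L$ and for $w=N^{-1/4}$, the variables $N^{-1/3}H[0,w]$ are uniformly integrable and converge in law to $(a_i/\kappa)^{1/3}R$.
\end{enumerate}
\end{prop}
\begin{proof}
(1) Consider the block $I=[x,\min\{2x,L\}]$, and subtract a constant so that $G(x)=0$. Deleting points of $Y$ increases $H$, so we may assume that $Y$ has intensity $N(p_i^*+c_0x)$ on $I$. For $\theta=cx$ with $c$ small,
\[
\theta p_i^*-(p_i^*+c_0x)(1-e^{-\theta})\leq-\theta c_0x+C\theta^2\leq0 .
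\]
Hence $e^{\theta G}$ is a supermartingale on $I$. Also, by Doob's inequality,
\[
\E\big(-\inf_IG\big)\leq c_0Nx^2+C\sqrt{Nx}\leq CNx^2 .
\]
Fix $z>0$, and let $S_k$ be the first age in $I$ at which $G\leq-kz/2$. If $H[I]>z$, there are $u<v$ with $G(u)\leq0$ and $G(v)-G(u)>z$. For $k=\lfloor-2G(u)/z\rfloor$ we then have $S_k\leq u$ and $G(v)-G(S_k)>z/2$. Applying the maximal inequality after each $S_k$ gives
\[
\P(H[I]>z)\leq e^{-\theta z/2}\sum_{k\geq0}\P(S_k\text{ exists})\leq\Big(1+\frac{CNx^2}{z}\Big)e^{-\theta z/2}.
\]
For $z\geq1/x$ this is at most $CNx^3e^{-\theta z/2}$. Thus $\E H[I]\leq Cx^{-1}\log(2+Nx^3)$, and summing over dyadic blocks proves (1).

(2) Fix $A\geq1$. By \eqref{slack} and the functional central limit theorem for the Poisson process, $N^{-1/3}G(N^{-1/3}\xi)$ converges on $[0,A]$ to $\sqrt{a_i}B(\xi)-a_i\kappa\xi^2/2$. Its supremum norm is bounded in $L^2$ by Doob's inequality. After the substitution $\xi=(a_i\kappa^2)^{-1/3}u$, the limit has the law of $(a_i/\kappa)^{1/3}(B(u)-u^2/2)$. Moreover, by subadditivity and (1),
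\[
0\leq N^{-1/3}\,\E\big(H[0,w]-H[0,AN^{-1/3}]\big)\leq CA^{-1}\log(2+A^3).
\]
Letting $N\to\infty$ and then $A\to\infty$ proves (2), and gives $\E R<\infty$ by monotone convergence. Clearly $R>0$ almost surely.
\end{proof}

\begin{remark}\label{rem}
If $\rho\geq a_i$, then $f_N(x)\geq a_ie^{-\ell_ix}(1-e^{-\mu_*x})$, so the first condition in \eqref{slack} holds. If $\rho\equiv a_i$, the second holds with $\kappa=\mu_i(0)$.
\end{remark}

\section{Optimal Accuracy via Feedback Repair Actions}\label{sec3}
\textbf{Problem Statement.} Find, as $N\to\infty$, the infimum over all policies of the \emph{reaching error} $\E\Delta(t_f)$ and of the \emph{holding error} $(t_2-t_1)^{-1}\int_{t_1}^{t_2}\E\Delta(t)\,dt$. Find policies that attain them asymptotically.

Times less than $L$ must be excluded if the initial configuration is arbitrary. Indeed, if all units start good, then $\Delta_i(t)\geq N\int_t^Lp_i^*\,dx$ under every policy.

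\subsection{Control Design of the Repair Actions}
Let $1/\log N\leq\eta\leq1$. A \emph{reference} for type $i$ is a continuous function $q(b,s)\geq0$ on $\{0<b\leq s\leq T\}$, bounded uniformly in $N$, such that
\begin{equation}\label{ref}
\begin{gathered}
q\text{ is nondecreasing in }b,\qquad e^{(1+\eta)\ell_is}q(b,s)\text{ is nonincreasing in }s,\\
q(b,s)=0\quad\text{if }s-b\geq L.
\end{gathered}
\end{equation}
It prescribes the density of entry times $b$ to be kept at time $s$. We use two references:
\begin{align}
q_i(b,s)&=e^{(1+\eta)\ell_i(t_f-s)}p_i^*(t_f-b),&&T=t_f,\quad\eta=1/\log N,\label{qreach}\\
q_i(b,s)&=p_i^*(s-b),&&\eta\text{ fixed with }\eta\ell_i\leq\mu_*.\label{qhold}
\end{align}
The first keeps only the jobs needed at time $t_f$, with a small reserve against losses. The second keeps the steady state.

We round a reference to a deterministic \emph{timetable}. This is a finite family of \emph{slots}, each live on an interval $[b,b')$ from its opening time $b$ to its expiry time $b'$. Let $V_s(J)$ be the number of slots live at time $s$ whose opening time lies in $J$.

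\begin{prop}\label{table}
Every reference has a timetable with distinct expiry times and $0<b<b'\leq b+L$ for each slot, such that, with $K=C\log N$,
\begin{equation}\label{K}
\Big|V_s(J)-N\int_Jq(b,s)\,db\Big|\leq K\quad\text{for all }s\leq T\text{ and all intervals }J\subset(0,s].
\end{equation}
\end{prop}
The explicit construction is given in the Appendix.

{\it The quota policy.} Repair all initial jobs at time $0$. Afterwards, for each type, enforce
\begin{equation}\label{quota}
Q_s(\tau):=V_s((0,\tau])-Z_i(s;(0,\tau])\geq0,\qquad 0\leq\tau\leq s,
\end{equation}
by the following rule: \emph{whenever \eqref{quota} fails at the entry time $\tau$ of some present job, repair the oldest such job at once.}

A violation is caused by a single entry or a single expiry. At that moment $Q_s\geq-1$, and $Q_s$ first becomes negative at the entry time $u$ of a present job. One repair therefore restores \eqref{quota} and leaves $Q_s(u)=0$. Define the \emph{deficit}
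\[
d_s(\sigma,\tau)=Q_s(\tau)-Q_s(\sigma)=V_s((\sigma,\tau])-Z_i(s;(\sigma,\tau]).
\]
We have shown that
\begin{equation}\label{key}
d_s(\sigma,u)\leq0\quad\text{for all }\sigma\leq u,\quad\text{if the job with entry time $u$ is repaired at time }s.
\end{equation}
By \eqref{quota}, each present job has a live slot at least as old as itself. Hence every job ends by age $L$.

The next two theorems are our main results. Set
\[
\hat\kappa_1=\mu_1(0)+\lambda_1+\lambda_2,\quad \hat\kappa_2=\mu_2(0)+\lambda_2,\quad
\hat\gamma_i=\Big(\frac{a_i}{\hat\kappa_i}\Big)^{1/3},\quad \gamma_i=\Big(\frac{a_i}{\mu_i(0)}\Big)^{1/3}.
\]
Let $\Delta_i^x(t)$ be the supremum in \eqref{Delta} restricted to $\tau\leq t-x$, that is, to ages at least $x$.

\begin{thm}\label{reach}
Assume \eqref{A} and let $t_f\geq L$. For any initial configurations,
\[
\lim_{N\to\infty}N^{-1/3}\inf_{\rm policies}\E\Delta(t_f)=(\hat\gamma_1+\hat\gamma_2)\,\E R .
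\]
The quota policy with references \eqref{qreach} attains this limit. For every sequence of policies that attains it, $N^{-1/3}\Delta_i(t_f)$ converges in law to $\hat\gamma_iR$ for each $i$.
\end{thm}

\begin{thm}\label{hold}
Assume \eqref{A} and let $L\leq t_1<t_2\leq T$. For any initial configurations,
\begin{equation}\label{holdlim}
\lim_{N\to\infty}N^{-1/3}\inf_{\rm policies}\frac1{t_2-t_1}\int_{t_1}^{t_2}\E\Delta(t)\,dt=\sum_i\gamma_i\,\E R .
\end{equation}
The quota policy with references \eqref{qhold} attains this limit. Under this policy, $N^{-1/3}\Delta_i(t)$ converges in law to $\gamma_iR$ for each $i$ and each $t\in(L,T]$, and
\begin{equation}\label{bulk}
\E\Delta_i^x(t)\leq C\Big(\log^2N+\frac{\log N}{x}\Big),\qquad 0<x\leq L\leq t\leq T.
\end{equation}
\end{thm}

Thus the error of order $N^{1/3}$ is confined to ages near zero. The holding constant does not depend on the three-state structure. Consider states $0,\dots,n$, with spontaneous transitions $j\to i$ at rates $\lambda_{ji}\geq0$ for $j<i$. Each transition resets the age, and each repair leads to state $0$. Assume that every $i\geq1$ has some $\lambda_{ji}>0$. The steady state has the form \eqref{target}, now with
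\[
\ell_i=\sum_{k>i}\lambda_{ik},\qquad a_i=\lambda_{0i}p_0^*+\sum_{1\leq j<i}\lambda_{ji}P_j>0 .
\]
We put $\Delta=\Delta_1+\dots+\Delta_n$.

\begin{thm}\label{multi}
In this model, assume \eqref{A} for $i=1,\dots,n$, and let $nL\leq t_1<t_2\leq T$. Then \eqref{holdlim} holds for any initial configurations, and the quota policy with references \eqref{qhold} attains the limit.
\end{thm}

One may ask whether the gain over $\sqrt N$ requires instantaneous repairs at all ages. To show that it does not, we return to three states and introduce a second feedback.

{\it The cohort policy.} Fix $\varepsilon\in(0,1]$, and let $h=N^{-1/3}$ and $J_k=(kh,(k+1)h]$ for $k\in\mathbb Z$. For each type, cohort $k$ consists of the jobs with entry time in $J_k$. For $s\geq(k+1)h$ let $v_k(s)=N\int_{J_k}p_i^*(s-b)\,db$. If also $s<kh+L$, let
\[
\bar\mu_k(s)=-\frac{v_k'(s)}{v_k(s)}-\ell_i,
\]
which is a weighted average of $\mu_i$ over the ages in the cohort. Until time $(k+1)h$, a job of cohort $k$ is repaired at its nominal rate $\mu_i$. Afterwards it is repaired at rate
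\begin{equation}\label{cohort}
(1+\varepsilon)\bar\mu_k(s)\ \text{ if }Z_i(s-;J_k)>v_k(s),\qquad (1-\varepsilon)\bar\mu_k(s)\ \text{ otherwise.}
\end{equation}
Jobs that remain at time $\max\{0,kh+L\}$ are repaired then; their ages are at least $L-h$. For each $l<L$, the rates at ages in $[0,l]$ are bounded uniformly in large $N$.

\begin{thm}\label{bounded}
Assume \eqref{A}, let $p_1^*,p_2^*$ be Lipschitz, and let the units be independent with law $\vec p^{\,*}$ at time $0$. For every $\varepsilon\in(0,1]$ and $T\geq L$ there is $C$ such that, under the cohort policy and for large $N$,
\[
\P\Big(\sup_{L\leq t\leq T}\Delta(t)\leq CN^{1/3}\log N\Big)\geq1-\frac1N .
\]
\end{thm}
The proof of Theorem \ref{bounded} is independent of the others and is given in the Appendix.

\subsection{Proofs of Theorems \ref{reach}--\ref{multi}}
A repair cannot be undone, and later losses may leave a gap that the repaired job would have filled. We first show that this costs little: \eqref{key} persists at all later times, up to logarithms.

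\begin{prop}\label{persist}
Under the quota policy, the following holds with probability at least $1-N^{-2}$. If a job of type $i$ with entry time $u>0$ has been repaired by time $t\leq T$, then
\[
d_t(\sigma,u)\leq C\eta^{-2}\log^2N\qquad\text{for all }0\leq\sigma<u .
\]
\end{prop}
\begin{proof}
{\it Step 1: a uniform bound on losses.} Let $\delta=\eta/3$, so that $(1+\delta)^2\leq1+\eta$. Put $h_{-1}=0$ and $h_j=(1+\delta)^j/N$ for $j\geq0$. Only $C\delta^{-1}\log N$ values of $j$ are needed to reach $h_j\geq T$. For an entry time $u$ and $r\geq u$, define
\[
m_j(r)=N\int_{u-h_j}^uq(b,r)\,db,
\]
with $q=0$ for $b\leq0$. Since $q$ is bounded and nondecreasing in $b$,
\begin{equation}\label{ratio}
m_j\leq(1+\delta)m_{j-1}+C,\qquad j\geq0 .
\end{equation}
Let $M_j$ count the losses, at times $r>u$, that hit one of the $\lfloor m_j(r)+K\rfloor$ youngest present jobs with entry time at most $u$. Its intensity is at most $\nu_j=\ell_i(m_j+K)\leq CN$. The entry times are stopping times, and $e^\delta-1\leq\delta(1+\delta)$. Hence, for each $r'\in u+N^{-1}\{0,1,2,\dots\}$,
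\[
\exp\Big(\delta M_j((r',r])-\delta(1+\delta)\int_{r'}^r\nu_j\Big),\qquad r\geq r',
\]
is a supermartingale. It exceeds $N^6$ with probability at most $N^{-6}$. We sum over $r'$, over $j$, and over the entry times $u$, whose expected number is at most $CN$. Rounding an arbitrary $r'$ down to the grid changes the integral by at most $C$. Using \eqref{ratio}, we obtain, with probability at least $1-N^{-2}$,
\begin{equation}\label{loss}
M_j((r',r''])\leq(1+\eta)\ell_i\int_{r'}^{r''}m_{j-1}\,dr+C\delta^{-1}\log N
\end{equation}
for all $u$, $j$ and $u\leq r'\leq r''\leq T$. The rest of the proof is deterministic on this event.

{\it Step 2: a growing window.} Fix $\sigma,u,t$ as in the statement, and let $s_*$ be the repair time of the job that entered at $u$. For $s\in[s_*,t]$, let $\beta(s)$ be the largest entry time in $(\sigma,u)$ of a job repaired during $(s,t]$, or $\sigma$ if there is none. Then $\beta$ is nonincreasing and right-continuous, and $\beta(t)=\sigma$. Put $y(s)=d_s(\beta(s),u)$. By \eqref{key}, $y(s_*)\leq0$, and we must bound $y(t)$.

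Let $r\in(s_*,t]$ and $W_r=(\beta(r-),u]$. By the definition of $\beta$, no job from $W_r$ is repaired at time $r$. If $\beta(r)<\beta(r-)$, then the job that entered at $\beta(r-)$ is repaired at time $r$, so $d_r(\beta(r),\beta(r-))\leq0$ by \eqref{key}. In all cases,
\begin{equation}\label{jump}
y(r)-y(r-)\leq\one\{\text{a job from $W_r$ is lost at }r\}-\one\{\text{a slot from $W_r$ expires at }r\}.
\end{equation}
We may assume $y(t)\geq1$. Then there is $s_0>s_*$ with $y(s_0)=1$ and $y\geq1$ on $[s_0,t]$. In particular,
\begin{equation}\label{occup}
Z_i(r-;W_r)\leq V_{r-}(W_r),\qquad s_0<r\leq t .
\end{equation}

{\it Step 3: expiries offset losses.} The length $|W_r|$ is nondecreasing and left-continuous in $r$. So, for each $j\geq0$, the times $r\in(s_0,t]$ with $h_{j-1}<|W_r|\leq h_j$ form an interval $(r',r'']$, possibly empty. On it, \eqref{occup} and \eqref{K} show that $W_r$ holds at most $m_j(r)+K$ jobs. Every loss in \eqref{jump} is therefore counted by $M_j$. On the other hand $W_r\supset(u-h_{j-1},u]$. By \eqref{K} and \eqref{ref}, the number of expiries in \eqref{jump} is at least
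\[
m_{j-1}(r')-m_{j-1}(r'')-2K\geq(1+\eta)\ell_i\int_{r'}^{r''}m_{j-1}\,dr-2K .
\]
Comparing with \eqref{loss} gives $y(r'')-y(r')\leq C\delta^{-1}\log N$. Summing over $j$ completes the proof.
\end{proof}

This yields a converse to Proposition \ref{lower}.

\begin{corollary}\label{upper}
Let $L\leq t\leq T$, and suppose $q(b,t)=p_i^*(t-b)$ for $0<b\leq t$. Under the quota policy, for any supply level $\rho$, we have $\Delta_i^x(t)\leq H[x,L]+X^-$ for all $x\in[0,L]$, where $X^-\geq0$ and
\[
\E X^-\leq C\eta^{-2}\log^2N+\int_0^L\E\big(N\rho(y)-r_i(t-y)\big)_+\,dy .
\]
\end{corollary}
\begin{proof}
At time $t$ there are no jobs, live slots or target mass of age $L$ or more. So let $t-L\leq\sigma<\tau\leq t-x$. Let $u$ be the last entry time in $(\sigma,\tau]$ of a job repaired by time $t$, or $u=\sigma$ if there is none. Let $X$ count the Poisson points with $t-L<b\leq t$ and $r_i(b)<z\leq N\rho(t-b)$.

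Each point of $Y$ with $b\in(u,\tau]$ is either a job present at time $t$ or is counted by $X$. Thus $d_t(u,\tau)\leq K+H[x,L]+X$. On the event of Proposition \ref{persist},
\[
d_t(\sigma,\tau)\leq H[x,L]+X+C\eta^{-2}\log^2N .
\]
By \eqref{quota}, $-d_t(\sigma,\tau)\leq Q_t(\sigma)=d_t(t-L,\sigma)$, which obeys the same bound. Now apply \eqref{K}. The exceptional event contributes at most $1/N$ to the mean, because $\Delta_i\leq N$.
\end{proof}

In the following proofs $w=N^{-1/4}$.

\begin{proof}[Proof of Theorem \ref{reach}]
For $0\leq\eta\leq1/\log N$ put
\[
F_i^\eta(x)=e^{(1+\eta)\ell_ix}\int_x^Lp_i^*(y)\,dy,\qquad
\rho_1^\eta=\lambda_1(1-F_1^\eta-F_2^\eta),\qquad \rho_2^\eta=\lambda_2(1-F_2^\eta).
\]
Since $\eta\ell_i\leq\mu_*$, we have $e^{(1+\eta)\ell_ix}p_i^*(y)\leq p_i^*(y-x)$ for $y\geq x$. Hence $F_i^\eta\leq P_i$ and $a_i\leq\rho_i^\eta\leq\lambda_i$. Using $\lambda_1(a_2-\lambda_2P_1)=\lambda_2a_1$, we find, as $x\to0$,
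\[
\rho_1^\eta(x)=a_1\big(1+(\lambda_1+\lambda_2)x\big)+O(\eta x)+o(x),\qquad \rho_2^\eta(x)=a_2(1+\lambda_2x)+o(x).
\]
Also $p_i^*(x)=a_ie^{-\ell_ix}(1-\mu_i(0)x+o(x))$. By Remark \ref{rem}, \eqref{slack} holds with $\kappa=\hat\kappa_i$, both for $\eta=0$ and for $\eta=1/\log N$.

Under the quota policy with \eqref{qreach}, conditions \eqref{quota} and \eqref{K} give $Z_i(t_f-x)\leq NF_i^\eta(x)+K$. By \eqref{rates}, $r_i(t_f-x)\geq N\rho_i^\eta(x)-CK$ for almost every $x\in[0,L]$. Corollary \ref{upper} and Proposition \ref{asym} yield
\[
\E\Delta_i(t_f)\leq\E H[0,L]+C\log^4N=(\hat\gamma_i\,\E R+o(1))N^{1/3}.
\]

For the lower bound it now suffices to consider policies with $\E\Delta(t_f)=O(N^{1/3})$. Let $s=t_f-x$, and let $\mathcal F_s$ be the history of the fleet up to time $s$. A job present at time $s$ is still present at time $t_f$ with conditional probability at most $e^{-\ell_ix}$. Therefore
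\[
e^{-\ell_ix}Z_i(s)\geq\E\big[Z_i(t_f;(-\infty,s])\,\big|\,\mathcal F_s\big]\geq N\int_x^Lp_i^*\,dy-\E[\Delta_i(t_f)\mid\mathcal F_s].
\]
By \eqref{rates}, $\E(r_i(t_f-x)-N\rho_i^0(x))_+\leq C\,\E\Delta(t_f)$ for almost every $x$. Proposition \ref{lower} with $\rho=\rho_i^0$ gives
\begin{equation}\label{sand}
\Delta_i(t_f)-H[0,w]+X^+\geq0,\qquad \E X^+=O(wN^{1/3})=o(N^{1/3}).
\end{equation}
By Proposition \ref{asym}, $\liminf N^{-1/3}\E\Delta_i(t_f)\geq\hat\gamma_i\,\E R$ for each $i$. This proves the limit.

If a sequence of policies attains the limit, then $N^{-1/3}\E\Delta_i(t_f)\to\hat\gamma_i\,\E R$ for both $i$. The nonnegative variable in \eqref{sand} then has mean $o(N^{1/3})$. Hence $N^{-1/3}(\Delta_i(t_f)-H[0,w])\to0$ in $L^1$, and the convergence in law follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hold}]
Take $\rho\equiv a_i$. The law of $H$ does not depend on $t$, and Proposition \ref{asym} applies with $\kappa=\mu_i(0)$. Under the quota policy with \eqref{qhold}, we have $Z_i\leq NP_i+K$, so $r_i\geq Na_i-CK$. Corollary \ref{upper} gives
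\begin{equation}\label{up2}
\Delta_i^x(t)\leq H[x,L]+X^-,\qquad \E X^-\leq C\log^2N,\qquad L\leq t\leq T.
\end{equation}
With $x=0$ this proves the upper bound in \eqref{holdlim}. It also proves \eqref{bulk}: use Proposition \ref{asym}(1) if $x\geq N^{-1/3}$, and $\E H[0,L]\leq CN^{1/3}\leq C/x$ otherwise.

Under any policy, $r_i(s)\leq Na_i+C\Delta(s-)$. Proposition \ref{lower} therefore gives
\begin{equation}\label{low2}
\Delta_i(t)\geq H[0,w]-X^+,\qquad \E X^+\leq C\int_{t-w}^t\E\Delta(s)\,ds .
\end{equation}
Take expectations, sum over $i$, and integrate over $t\in[t_1+w,t_2]$. We get
\[
(1+Cw)\int_{t_1}^{t_2}\E\Delta(t)\,dt\geq(t_2-t_1-w)\Big(\sum_i\gamma_i\,\E R+o(1)\Big)N^{1/3},
\]
uniformly in the policy. This proves \eqref{holdlim}.

Finally, for the quota policy and fixed $t>L$, \eqref{up2} shows that $\E X^+=O(wN^{1/3})$ in \eqref{low2}. So $N^{-1/3}\Delta_i(t)$ lies between two variables that both converge in law to $\gamma_iR$.
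\end{proof}

\begin{proof}[Proof of Theorem \ref{multi}]
Now $r_i(s)=\sum_{j<i}\lambda_{ji}Z_j(s-)$. Propositions \ref{lower}, \ref{asym}, \ref{table}, \ref{persist} and Corollary \ref{upper} concern a single type. They use only that $r_i\leq CN$ is predictable and that jobs are lost at rate $\ell_i$, so they remain valid. Since $r_i(s)\leq Na_i+C\Delta(s-)$, the lower bound is proved as above.

For the upper bound, take the supply level $\rho(x)=a_i-N^{-1/2}\one\{x>w\}$. It differs from $a_i$ by at most $N^{-1/4}x$, so \eqref{slack} holds with $\kappa=\mu_i(0)$. We show by induction on $i$ that, under the quota policy,
\begin{equation}\label{ind}
\Delta_i(t)\leq H[0,L]+X^-,\qquad \E X^-=o(N^{1/3})\quad\text{uniformly in }t\in[iL,T].
\end{equation}
The quotas give $Z_0\geq Np_0^*-nK$, whence
\[
Na_i-r_i(s)\leq D(s):=CK+C\sum_{1\leq j<i}\Delta_j(s-).
\]
By the induction hypothesis and the uniform integrability in Proposition \ref{asym},
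\[
\E D(s)=O(N^{1/3}),\qquad \E\big(D(s)-\sqrt N\big)_+=o(N^{1/3}),
\]
uniformly for almost all $s\in[(i-1)L,T]$. For $i=1$ this is trivial. The integral in Corollary \ref{upper} is therefore $O(wN^{1/3})$ over $[0,w]$ and $o(N^{1/3})$ over $[w,L]$. This proves \eqref{ind}, and Proposition \ref{asym} completes the proof.
\end{proof}

\section{Conclusion}\label{sec4}
For steady-state targets satisfying \eqref{A}, we have determined the asymptotically optimal accuracy with which a finite fleet can reach or hold the target from time $L$ on. It is of order $N^{-2/3}$, and its constant is set by the rates and the target at age zero. The quota policy attains it because, up to logarithms, its only error is a shortage of jobs that no policy could have avoided. Holding has a strictly larger constant than reaching, since a policy aiming at one date can raise the inflow by repairing early every job it will not need. With the bounded rates \eqref{cohort} we obtained the optimal order only up to a factor $\log N$, for Lipschitz targets and a stationary start. The exact constant under a bound on the rates remains open.

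\section{Appendix}
\begin{proof}[Proof of Proposition \ref{table}]
Point sets of polylogarithmic discrepancy exist for arbitrary measures \cite{AD}. We give a direct dyadic construction, in the spirit of the chairman assignment problem \cite{Ti}.

Put $q(b,s)=q(b,b)$ for $s<b$. Then $v_J(s)=N\int_Jq(b,s)\,db$ is continuous and nonincreasing on $[0,T]$. Bisect $(0,T]$ repeatedly, to depth $d=\lceil\log_2N\rceil$. To each dyadic interval $J$ we assign a nonincreasing, right-continuous, integer-valued function $n_J\geq0$ with unit jumps. These functions will be additive under bisection and satisfy
\begin{equation}\label{inv}
n_J\geq v_J-1 .
\end{equation}
For $J=(0,T]$ take $n_J=\lceil v_J\rceil$. Suppose $n_J$ is given. At $s=0$, the integers $(\lceil v_{J'}\rceil-1)_+$ of the two halves $J'$ have a sum that is zero or less than $v_J\leq n_J+1$. So $n_J(0)$ can be split in accordance with \eqref{inv}. If $n_J$ drops at time $s$, then $n_J(s-)\geq\max\{1,v_J(s)\}$. Hence some half satisfies $n_{J'}(s-)\geq\max\{1,v_{J'}(s)\}$, and we let that half drop. This preserves \eqref{inv}.

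An initial segment made of finest intervals is a union of at most $d$ dyadic intervals, and so is its complement. Its total error $n-v$ therefore lies in $[-d,d+1]$. A finest interval has $v_J\leq C$, and hence $n_J\leq C\log N$. Give each finest interval $J$ exactly $n_J(0)$ slots opening in $J$, and let one of them expire at each drop of $n_J$. Discard the slots that expire no later than they open. Then \eqref{K} holds.

Finally, let every slot expire at age $L$ at the latest. Since $q(b,s)=0$ for $b\leq s-L$, this changes $V_s$ by at most $C\log N$. A generic choice of the opening times makes all expiry times distinct.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bounded}]
Put $\Lambda=N^{1/3}\sqrt{\log N}$, and note that $Nh^2=\sqrt{Nh}=h^{-1}=N^{1/3}$. We use polynomially many concentration bounds. Choosing their constants large, all of them hold together with probability at least $1-1/N$.

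{\it Step 1: one cohort.} Fix a type. Let $s_k=\max\{0,(k+1)h\}$ and $e_k(s)=Z_i(s;J_k)-v_k(s)$. We claim that, for $s_k\leq s<kh+L$,
\begin{equation}\label{reg}
|e_k(s)|\leq\Big(|e_k(s_k)|-c_1\big(v_k(s_k)-v_k(s)\big)\Big)_++C\log N,\qquad c_1=\frac{\varepsilon\mu_*}{2(\mu_*+\lambda_2)}.
\end{equation}
Let $M$ count the jobs leaving the cohort. By \eqref{cohort}, its intensity is at least $(1+2c_1)|v_k'|$ when $e_k(s-)>0$, and at most $(1-2c_1)|v_k'|$ otherwise. Define
\begin{align*}
dU^+&=\one\{e_k(s-)>0\}\big((1+c_1)|v_k'|\,ds-dM\big),\\
dU^-&=\one\{e_k(s-)\leq0\}\big(dM-(1-c_1)|v_k'|\,ds\big).
\end{align*}
For a small fixed $\theta>0$, both $e^{\theta U^\pm}$ are supermartingales. Apply the maximal inequality from $s_k$ and from each time at which $v_k$ is an integer. Between consecutive such times the drift terms change by at most $2$. Hence $U^\pm(s)-U^\pm(s')\leq C\log N$ for all $s'\leq s$.

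If $e_k(s)>0$, let $s'$ be the beginning of the current period on which $e_k>0$. Then $s'=s_k$ or $e_k(s')=0$, and
\[
e_k(s)-e_k(s')=U^+(s)-U^+(s')-c_1\big(v_k(s')-v_k(s)\big).
\]
This gives \eqref{reg}. If $e_k(s)<0$, use $U^-$ and the current period on which $e_k\leq0$. That period begins at $s_k$ or with $e_k\geq-1$, and \eqref{reg} follows in the same way.

For $s\geq kh+L$ the cohort is empty. Then $v_k(s)\leq CNh^2$, because $p_i^*$ is Lipschitz and vanishes at $L$. Moreover $v_k(s)=0$ for $s\geq(k+1)h+L$.

{\it Step 2: all cohorts.} For $k<0$ the initial counts are binomial, so they differ from $v_k(0)$ by at most $C\Lambda$. By Step 1, these cohorts have total error at most $C_0\Lambda/h$, for both types together and at all times. For $t\geq L$ their error is zero. Let $\Theta$ be the first time at which $\sum_i|Z_i-NP_i|>2C_0\Lambda/h$.

Up to time $\Theta$ we have $|r_i-Na_i|\leq C\Lambda/h$. Let $k\geq0$ and $J'=(kh,\tau]\subset J_k$. By Bernstein's inequality for counting processes, the number of entries in $J'$ is $\int_{J'}r_i\,ds+O(\Lambda)$, uniformly in $\tau$. While the cohort fills, it loses $O(Nh^2+\log N)$ jobs. Consequently
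\begin{equation}\label{fill}
Z_i(s;J')=Na_i|J'|+O(\Lambda),\qquad \tau\leq s\leq\min\{s_k,\Theta\}.
\end{equation}
The target mass of $J'$ at these times is $Na_i|J'|+O(Nh^2)$. So the filling cohort has error $O(\Lambda)$ on every subinterval, and $|e_k(s_k)|\leq C\Lambda$ if $s_k\leq\Theta$.

By \eqref{A}, $v_k(s_k)-v_k(s)\geq cNh(s-s_k)$ for $k\geq0$ and $0\leq s-s_k\leq L$. Thus, for $t\leq\min\{\Theta,T\}$, Step 1 yields
\begin{equation}\label{sum}
\sum_{k\geq0:\ s_k\leq t}|e_k(t)|\leq\sum_{j\geq0}\big(C\Lambda-cNh^2j\big)_++Ch^{-1}\log N\leq CN^{1/3}\log N .
\end{equation}
This is $o(\Lambda/h)$, so $\Theta\leq T$ would contradict the definition of $\Theta$. Hence \eqref{fill} and \eqref{sum} hold up to time $T$.

{\it Step 3: parts of a cohort.} Let $k\geq0$. After time $s_k$, all jobs of cohort $k$ have the same exit rate, so they leave in uniformly random order. Apply Hoeffding's inequality for sampling without replacement \cite{Ho}, with a union bound over the number of survivors and over the initial segments of the cohort. For all $t\geq s_k$ and all $J'$ as above,
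\[
Z_i(t;J')=Z_i(t;J_k)\frac{Z_i(s_k;J')}{Z_i(s_k;J_k)}+O(\Lambda)=v_k(t)\frac{|J'|}{h}+O(\Lambda).
\]
The second equality uses \eqref{fill} and $|e_k(t)|\leq C\Lambda$. Since $p_i^*$ is Lipschitz, $v_k(t)|J'|/h$ differs from the target mass of $J'$ by $O(Nh^2)$. Every interval consists of whole cohorts and at most two partial ones. Together with \eqref{sum}, this proves the theorem.
\end{proof}

\end{document}
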